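\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,booktabs}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Id}{\mathrm{Id}}
\allowdisplaybreaks
\begin{document}

\title{A Phase Transition in the Age of Information of a Multisource Preemptive Queueing System over Band-Limited Rayleigh Fading}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the tail of the per-source age of information (AoI) in a vehicle-to-infrastructure link where Bernoulli sources share a bufferless preemptive transmitter with retransmissions. The channel is a stationary Rayleigh fading process, and the packet error probability is exponential in the channel power gain. For every Doppler spectral density, we express the AoI tail through determinants, bound it on both sides by memoryless laws, and show that it has an exponential decay rate. For bounded, piecewise Lipschitz spectra, we find the threshold for a phase transition of this rate in terms of a number $\kappa$ computed from the jumps of the spectrum. If $\kappa<2$, the rate is continuously differentiable in the update generation probability under any nonzero competing traffic. If $\kappa>2$ and the competing traffic is nonzero but light enough, the rate has a kink, at which the cause of large ages switches from a lack of updates to a long fade. For three-dimensional isotropic scattering with normalized Doppler frequency $f<1/2$ and link margin $\rho$, the condition $\kappa>2$ reads $1+\rho/(2f)>e^{2\pi}$. Memoryless and autoregressive fading models have no such kink.
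\end{abstract}

\section{Introduction}\label{intro}
A connected vehicle reports several kinds of status to a roadside infrastructure (RI) over one vehicle-to-infrastructure (V2I) link. The age of information (AoI) of a source measures how old the RI's newest report from that source is \cite{survey}. For safety applications the rare large ages matter most. One therefore wants to know how fast the AoI tail decays, and how much is gained by generating updates more often.

Queueing models answer these questions when the channel has no memory. The average AoI of multi-source preemptive queues was found in \cite{yk}, and preemption with retransmissions was studied in \cite{ch}. Distributional results for multi-source bufferless queues appear in \cite{da,molt}. The closest work to ours is that of Zhang and Chen \cite{zc}, who modeled the V2I link as a multi-source Ber/Geo/1/1 preemptive queue; truncated retransmissions were added in \cite{tarq}. The per-source probability mass function in \cite{zc} is a difference of two geometric sequences, whose ratios are the roots of a quadratic. With one source, the two roots cross as the generation probability grows. Any competing traffic keeps them apart, and the decay rate is then analytic.

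The errors in that model are attributed to fading, but are independent across slots. Physical fading is strongly correlated, because motion confines its spectrum to a band of Doppler shifts \cite{clarke,ck}. Channel memory is usually brought into AoI analysis through a Markov chain, as in \cite{sm}, although first-order Markov models of Rayleigh fading are known to be inaccurate over long durations \cite{tb}. Long durations are exactly what the AoI tail depends on.

We are not aware of an analysis of the multi-source AoI tail under band-limited fading. We give one for the queue of \cite{zc}, with stationary Rayleigh fading and an error probability that is exponential in the channel power gain. The contributions are the following.
\begin{itemize}
\item For every Doppler spectral density, we derive a determinant formula for the AoI tail. The tail lies between two instances of the law in \cite{zc}, and it has an exponential decay rate (Theorem \ref{t1}).
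\item For bounded, piecewise Lipschitz spectra, we prove that the threshold for a phase transition is $\kappa=2$, where $\kappa$ is the explicit jump index in Eq. (\ref{kappa}). If $\kappa<2$, the decay rate is continuously differentiable under any nonzero competing traffic (Theorem \ref{t2}). If $\kappa>2$, it has a kink under all sufficiently light competing traffic (Theorem \ref{t3}). At the kink, the polynomial prefactor of the tail changes from about $n^{0}$ to about $n^{-\kappa}$.
\end{itemize}
The second result covers three-dimensional scattering with a smooth angular power density. It does not cover the unbounded planar Clarke--Jakes spectrum or the borderline case $\kappa=2$.

The threshold has a simple explanation. A run of $n$ failed attempts has probability $e^{-Cn}n^{-\kappa+o(1)}$ for a constant $C$, and its two ends can be placed in about $n^2$ ways. This is the energy--entropy balance that Thouless \cite{thouless} found in the Ising chain with inverse-square interactions; see \cite{ss} for rigorous arguments of this type. The transition of that chain was proved in \cite{fs}, and its sharp threshold in \cite{ns,accn,in}. Those results do not apply directly here, since our interaction is a many-body log-determinant with no spin-flip symmetry in general. We use a multiscale induction in their spirit, and replace spin flips by time reversal of a segment. Rearranging a configuration to prove condensation in one dimension goes back to Johansson \cite{joh}. Determinant weights also arise in the phase transitions of gradient fields \cite{bk,buch}.

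Section II describes the model. Section III derives the tail of the per-source AoI and establishes the phase transition. Section IV evaluates the formulas, and Section V concludes.

\section{System Model}
Time is slotted and indexed by $\Z$. At the end of each slot, source $j\in\{1,\ldots,N\}$ generates an update with probability $q_j\in[0,1)$, independently of everything else. The update is stamped with the index of that slot. If there are new updates, the vehicle selects one uniformly at random and discards the others, together with any stored update. Starting in the next slot, it transmits the selected update once per slot until the update is delivered or preempted. As in \cite{zc}, the AoI of source $i$ is
\begin{align}
\Delta_i(t):=t-U_i(t)\geq2,
\end{align}
where $U_i(t)$ is the latest stamp of source $i$ delivered before slot $t$.

Fix a source $i$ with $q:=q_i\in(0,1)$. Let $H$ be the number of other sources that generate an update in a slot. The \emph{competing traffic} is $b:=\Pr\{H\geq1\}$, and we assume $b>0$ throughout. In each slot, an update of source $i$, of any source, or of another source is selected with respective probabilities
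\begin{align}
p_i=q\,\E\Big[\frac1{1+H}\Big],\qquad p=b+q(1-b)<1,\qquad a:=p-p_i=b-q\,\E\Big[\frac{\mathbf 1\{H\geq1\}}{1+H}\Big].\label{pa}
\end{align}
Hence $(1-b)q\leq p_i\leq q$, $b/2\leq a\leq b$ and $|da/dq|\leq a$.

The channel coefficients $g_t$ form a stationary, zero-mean, unit-variance, circularly symmetric complex Gaussian process with covariance
\begin{align}
K(s,t)=\int_{-1/2}^{1/2}e^{2\pi\sqrt{-1}(s-t)\nu}S(\nu)\,d\nu,
\end{align}
where $S$ is the Doppler spectral density. Given the channel, attempts fail independently, and an attempt of source $j$ in slot $t$ fails with probability
\begin{align}
\exp(-\rho_j|g_t|^2).\label{per}
\end{align}
This is the exact outage probability of a link limited by a Rayleigh interferer that is redrawn in each slot. The link margin $\rho_j>0$ is then the mean signal-to-interference ratio divided by the decoding threshold, so it depends on the information rate of the source. Write $\rho:=\rho_i$. One attempt of source $i$ succeeds with probability $\gamma_i=\rho/(1+\rho)$, and $S\equiv1$ gives the model of \cite{zc}.

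Some of our results need the following assumption.

\emph{Assumption A:} As a function on the circle, $S$ is bounded and is Lipschitz on each of finitely many arcs that cover the circle.

We use two channel parameters, the second of which is defined under Assumption A:
\begin{align}
C:=\int_{-1/2}^{1/2}\ln(1+\rho S(\nu))\,d\nu,\qquad
\kappa:=\frac1{4\pi^2}\sum_{\text{jumps }\nu}\ln^2\frac{1+\rho S(\nu+)}{1+\rho S(\nu-)}.\label{kappa}
\end{align}
The integral $C$ is familiar from the prediction of fading from noisy observations \cite{lap}.

Let $f<1/2$ be the maximum Doppler shift in cycles per slot. Suppose that waves arrive with a smooth power density on the unit sphere. For $|\nu|<f$, $S(\nu)$ is then $2\pi/f$ times the mean of that density over the directions whose cosine with the velocity is $\nu/f$, and $S$ vanishes elsewhere. Assumption A holds, and $S$ jumps at a band edge whenever the density is positive straight ahead or straight behind. Isotropic scattering \cite{ck} gives $S=1/(2f)$ on $(-f,f)$, so that
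\begin{align}
C=2f\ln\Big(1+\frac\rho{2f}\Big),\qquad \kappa=\frac1{2\pi^2}\ln^2\Big(1+\frac\rho{2f}\Big),\qquad
\kappa>2\iff1+\frac\rho{2f}>e^{2\pi}.\label{iso}
\end{align}

The AoI is stationary because it is a shift-invariant function of stationary inputs. We study its \emph{decay rate}
\begin{align}
\theta(q):=-\lim_{n\to\infty}\frac1n\ln\Pr\{\Delta_i>n\}
\end{align}
as a function of $q$, with the channel and the other sources fixed.

\section{Tail and Decay Rate of the Per-Source AoI}
We first write the tail as a sum over the sets of slots in which source $i$ transmits. We then bound the interaction between such sets and study the Gibbs measures that they define. The tail bounds and the phase transition follow.

Intervals are intervals of integers. The letter $c$ denotes positive constants that depend only on $S$ and $\rho$ and may change from line to line.

\subsection{Definition of the Occupancy Process}
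Set $X_0=0$. For $t\geq1$, set $X_t=1$ if some update with stamp in $[0,t-1]$ was selected and the last such update belongs to source $i$. Otherwise set $X_t=0$. Then $X_t$ is a Markov chain, independent of the channel, which moves from $0$ to $1$ with probability $p_i$ and from $1$ to $0$ with probability $a$.

For a finite set $U\subset\Z$, let $K_U$ be the principal submatrix of $K$ indexed by $U$, and define
\begin{align}
F(U):=\ln\det(\Id+\rho K_U),\qquad F(\emptyset):=0.
\end{align}
Let $W(U)$ be the number of \emph{walls} of $U$, that is, pairs $\{t,t+1\}$ with exactly one member in $U$. For $h\in\mathbb R$ and $J>0$, put
\begin{align}
w(U):=e^{h|U|-JW(U)-F(U)},\qquad Z_n:=\sum_{U\subset[1,n]}w(U).
\end{align}
The link corresponds to the parameters
\begin{align}
e^{h}=\frac{1-a}{1-p_i},\qquad e^{-2J}=\frac{ap_i}{(1-a)(1-p_i)},\label{hJ}
\end{align}
where $J>0$ because $a+p_i<1$.

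\begin{lem}\label{l1}
Let $\sigma:=\{t\in[1,n]:X_t=1\}$. Then
\begin{align}
\Pr\{\Delta_i>n+1\}=\E\Big[\frac1{\det(\Id+\rho K_\sigma)}\Big].\label{tail}
\end{align}
Moreover, for every $U\subset[1,n]$,
\begin{align}
(1-p_i)^nw(U)\leq\Pr\{\sigma=U,\ \Delta_i(n+1)>n+1\}\leq a^{-1}(1-p_i)^nw(U).\label{comp}
\end{align}
\end{lem}
\begin{proof}
We have $\Delta_i(n+1)>n+1$ exactly when no source-$i$ update with a nonnegative stamp is delivered in $[1,n]$. Such an update can be transmitted only in a slot of $\sigma$. Until the first such delivery, one is transmitted in every slot of $\sigma$. Given $\sigma$, the event thus has probability $\E[\exp(-\rho\sum_{t\in\sigma}|g_t|^2)\mid\sigma]=e^{-F(\sigma)}$. This proves Eq. (\ref{tail}).

Multiplying transition probabilities gives $\Pr\{\sigma=U,X_{n+1}=0\}=(1-p_i)^{n+1}e^{h|U|-JW(U)}$. The last transition has probability $a$ or $1-p_i$, and $a<1-p_i$. This proves Eq. (\ref{comp}).
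\end{proof}

\subsection{Interactions Between Failed Attempts}
For disjoint finite sets $U,V$, define
\begin{align}
I(U;V):=F(U)+F(V)-F(U\cup V),\qquad R_n:=F([1,n])-Cn.
\end{align}
Failure of attempts in all slots of $U$ makes failure in all slots of $V$ more likely by the factor $e^{I(U;V)}$.

\begin{lem}\label{l2}
For every $S$, the following holds.
\begin{enumerate}
\item[i)] $F$ is submodular and invariant under translations and reflections. In particular, $I(U;V)$ is nonnegative and nondecreasing in both sets. Also, $C|U|\leq F(U)\leq|U|\ln(1+\rho)$ and $R_n=o(n)$.
\end{enumerate}
Under Assumption A, the following hold as well.
\begin{enumerate}
\item[ii)] $R_n=(\kappa+o(1))\ln n$.
\item[iii)] $I(U;V)\leq c\sum_{s\in U}\sum_{t\in V}(s-t)^{-2}$.
\item[iv)] If $U_0,V_0$ are adjacent intervals of lengths $u,v$, and $U\subset U_0$, $V\subset V_0$, then
\begin{align}
I(U;V)\geq R_u+R_v-R_{u+v}-c\sum_{s\in U_0\setminus U}\sum_{t\notin U_0}(s-t)^{-2}-c\sum_{s\in V_0\setminus V}\sum_{t\notin V_0}(s-t)^{-2}.\label{low}
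\end{align}
\end{enumerate}
\end{lem}
The proof is in Appendix \ref{appA}.

Since $\sum_{t\geq s}t^{-2}\leq2/s$, these double sums are controlled by harmonic sums. For $D\subset[1,r]$ and $d(s):=|D\cap[1,s]|/s$, summation by parts gives
\begin{align}
\sum_{t\in D}\frac1t\leq1+\sum_{s=1}^r\frac{d(s)}s.\label{abel}
\end{align}

\subsection{Gibbs Measures of the Occupancy Process}
In this subsection $h\in\mathbb R$ and $J>0$ are free parameters. For a finite interval $\Lambda$, let $P_\Lambda$ be the law on sets $\sigma\subset\Lambda$ that is proportional to $w(\sigma)$. Slots in $\sigma$ are \emph{occupied}, and the others are \emph{vacant}. The \emph{density} of an interval $B$ is $|\sigma\cap B|/|B|$.

\begin{lem}\label{l3}
Let $B\subset\Lambda$ be finite intervals.
\begin{enumerate}
\item[i)] The functions $\psi_n:=n^{-1}\ln Z_n$ converge to a convex function $\psi(h,J)$, and
\begin{align}
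n\psi-2J-R_n\leq\ln Z_n\leq n\psi,\qquad 0\leq\psi-\max\{0,h-C\}\leq e^{-J}.\label{psi}
\end{align}
\item[ii)] Every subgradient $(m,-v)$ of $\psi$ at $(h,J)$ is a limit of gradients $\nabla\psi_n(h_n,J_n)$ with $(h_n,J_n)\to(h,J)$. It satisfies $0\leq v\leq2\min\{m,1-m\}$.
\item[iii)] Under $P_\Lambda$, the conditional law of $\sigma\cap B$ given $\sigma\setminus B$ stochastically dominates $P_B$. Under Assumption A, it is also pointwise at most $e^{4J}(e|B|)^cP_B$.
\item[iv)] Let $m_-\leq m_+$ be the one-sided derivatives of $\psi$ in $h$, and let $\zeta>0$. Under Assumption A, the $P_\Lambda$-probability that the density of $B$ lies outside $[m_--\zeta,m_++\zeta]$ is exponentially small in $|B|$, uniformly in $\Lambda$.
\end{enumerate}
\end{lem}
\begin{proof}
i) Both $F$ and $W$ are submodular, so $\ln w$ is supermodular and $Z_{m+n}\geq Z_mZ_n$. Hence $\psi_n\to\psi=\sup_n\psi_n\leq\ln(1+e^h)$. The limit is convex because each $\psi_n$ is.

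Split $\sigma\subset[1,kn]$ into its parts $\sigma^1,\ldots,\sigma^k$ in consecutive intervals of length $n$. The quantity
\[
\sum\nolimits_jF(\sigma^j)-F(\sigma)=\sum\nolimits_jI(\sigma^1\cup\cdots\cup\sigma^{j-1};\sigma^j)
\]
is largest for $\sigma=[1,kn]$, where it equals $kR_n-R_{kn}\leq kR_n$. Joining the parts removes at most $2k$ walls. Thus
\begin{align}
w(\sigma)\leq e^{k(2J+R_n)}\prod\nolimits_jw(\sigma^j).\label{prod}
\end{align}
Summing over $\sigma$ and letting $k\to\infty$ proves the first part of Eq. (\ref{psi}). The empty and full sets give $\psi\geq\max\{0,h-C\}$. Conversely, $F(U)\geq C|U|$ gives $Z_n\leq e^{n\max\{0,h-C\}}(1+e^{-J})^{n+1}$.

ii) Write $z_0=(h,J)$, and let $z_n$ minimize $\psi_n(z)-\langle(m,-v),z\rangle+|z-z_0|^2$ on a small closed ball around $z_0$. The convex functions $\psi_n$ converge locally uniformly, so $z_n\to z_0$ and $\nabla\psi_n(z_n)\to(m,-v)$. Now use $\nabla\psi_n=n^{-1}\E[(|\sigma|,-W(\sigma))]$ and $W(\sigma)\leq2\min\{|\sigma|,n-|\sigma|+1\}$.

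iii) Supermodularity of $\ln w$ and Holley's inequality \cite{holley} give the domination. For $U\subset B$ and $V\subset\Lambda\setminus B$, Lemma \ref{l2}-iii) gives
\[
1\leq\frac{w(U\cup V)}{w(U)w(V)}\leq e^{4J+I(U;V)}\leq e^{4J}(e|B|)^c,
\]
which implies the pointwise bound.

iv) Let $|B|=n$ and $t>0$. Under $P_B$, the density exceeds $m_++\zeta$ with probability at most
\[
\exp\{n[\psi_n(h+t,J)-\psi_n(h,J)-t(m_++\zeta)]\}.
\]
For small $t$, the bracket has a negative limit. The lower tail is similar, and iii) transfers both bounds to $P_\Lambda$.
\end{proof}

The next two lemmas contain the main work. They are proved in Appendices \ref{appB} and \ref{appC}.

\begin{lem}\label{l4}
Under Assumption A with $\kappa<2$, the function $\psi$ is continuously differentiable on $\mathbb R\times(0,\infty)$.
\end{lem}

\begin{lem}\label{l5}
Suppose that Assumption A holds with $\kappa>2$. For all $\varepsilon>0$ and $h_0>0$, there is $J_0$ such that $m_-$ and $m_+$ belong to $[0,\varepsilon]\cup[1-\varepsilon,1]$ whenever $|h|<h_0$ and $J\geq J_0$.
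\end{lem}

\subsection{Tail Bounds and Phase Transition of the Per-Source AoI}
Let $T_n(x):=\E[(1-x)^{|\sigma|}]$, with $\sigma$ as in Lemma \ref{l1}. This is $\Pr\{\Delta_i>n+1\}$ on a memoryless channel with success probability $x$. Summing the probability mass function in \cite[Theorem 1]{zc} gives
\begin{align}
T_n(x)=\frac{(1-\alpha)\beta^{n+1}-(1-\beta)\alpha^{n+1}}{\beta-\alpha},
\end{align}
where $\alpha,\beta$ are the roots of $z^2-(1-xp_i+\lambda)z+\lambda$ and $\lambda=(1-x)(1-p)$.

\begin{thm}\label{t1}
For every Doppler spectral density and every $n\geq1$,
\begin{align}
T_n(\gamma_i)\leq\Pr\{\Delta_i>n+1\}\leq T_n(1-e^{-C}).\label{sand}
\end{align}
With $h,J$ as in Eq. (\ref{hJ}), the decay rate exists and equals
\begin{align}
\theta=-\ln(1-p_i)-\psi(h,J).\label{theta}
\end{align}
It satisfies
\begin{gather}
e^{-2J-R_n}\leq e^{\theta n}\Pr\{\Delta_i>n+1\}\leq a^{-1},\\
0\leq\min\{-\ln(1-p_i),\,C-\ln(1-a)\}-\theta\leq e^{-J}.
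\end{gather}
In particular, $\theta\to\min\{-\ln(1-q),C\}$ as $b\to0$.
\end{thm}
\begin{proof}
Inserting the bounds on $F$ from Lemma \ref{l2}-i) into Eq. (\ref{tail}) gives Eq. (\ref{sand}). For the other claims, sum Eq. (\ref{comp}) over $U$ and apply Eq. (\ref{psi}).
\end{proof}

Thus fading correlation can only increase the AoI in the stochastic order. The memoryless law remains a valid upper bound once $\gamma_i$ is replaced by $1-e^{-C}$.

The limit of $\theta$ as $b\to0$ has a corner at $q_*:=1-e^{-C}$. The next two theorems show when a corner persists for $b>0$.

\begin{thm}\label{t2}
Under Assumption A with $\kappa<2$, the decay rate $\theta(q)$ is continuously differentiable on $(0,1)$ for every competing traffic $b>0$.
\end{thm}
\begin{proof}
The parameters $p_i,h,J$ are smooth in $q$. Apply Lemma \ref{l4} to Eq. (\ref{theta}).
\end{proof}

\begin{thm}\label{t3}
Suppose that Assumption A holds with $\kappa>2$. Let $Q\subset(0,1)$ be a compact interval with $q_*$ in its interior, and let $\zeta\in(0,1/2)$. There is $b_0>0$, depending only on $S,\rho,Q,\zeta$, such that for any other sources with $0<b<b_0$ there is $q_c\in Q$ with $|q_c-q_*|\leq\zeta$ and the following properties.
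\begin{enumerate}
\item[i)] The decay rate is not differentiable at $q_c$. Its left derivative is at least $e^C-\zeta$, and its right derivative is at most $\zeta$.
\item[ii)] Let $q\in Q$ and $q<q_c$. Given $\Delta_i(n+1)>n+1$, the set $\sigma$ of Lemma \ref{l1} satisfies $|\sigma|\leq\zeta n$ with probability tending to one. For all large $n$,
\[
\Pr\{\Delta_i>n+1\}\geq n^{-\zeta}e^{-\theta n}.
\]
\item[iii)] Let $q\in Q$ and $q>q_c$. Given $\Delta_i(n+1)>n+1$, we have $|\sigma|\geq(1-\zeta)n$ with probability tending to one. For all large $n$,
\[
n^{-\kappa-\zeta}e^{-\theta n}\leq\Pr\{\Delta_i>n+1\}\leq n^{-\kappa+\zeta}e^{-\theta n}.
\]
\end{enumerate}
\end{thm}
\begin{proof}
Use dots for derivatives in $q$. By Eqs. (\ref{pa}) and (\ref{hJ}), as $b\to0$ we have, uniformly on $Q$ and over the other sources,
\begin{align}
J\to\infty,\qquad h\to-\ln(1-q),\qquad \dot h\to\frac1{1-q},\qquad\frac{\dot p_i}{1-p_i}\to\frac1{1-q},\label{lim}
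\end{align}
while $|\dot J|$ stays below a constant $c_Q$. Choose $\varepsilon$ small in terms of $S,\rho,Q,\zeta$. Then choose $b_0$ so small that Lemma \ref{l5} applies throughout $Q$ and the errors in Eq. (\ref{lim}) are at most $\varepsilon$. By Eq. (\ref{psi}) and convexity, after decreasing $b_0$ we have $m_+<1/2$ for $q\leq q_*-\varepsilon$ and $m_->1/2$ for $q\geq q_*+\varepsilon$.

Suppose that $q<q'$, $m_+(q)\geq1-\varepsilon$ and $m_-(q')\leq\varepsilon$. Take subgradients $(m,-v)$ and $(m',-v')$ with $m=m_+(q)$ and $m'=m_-(q')$. Lemma \ref{l3}-ii) gives $v,v'\leq2\varepsilon$. Monotonicity of subgradients then gives
\[
0\leq-(1-2\varepsilon)(h(q')-h(q))+2\varepsilon c_Q(q'-q),
\]
which is false for small $\varepsilon$.

Put $q_c:=\inf\{q\in Q:m_+(q)\geq1-\varepsilon\}$. By the above and Lemma \ref{l5}, $|q_c-q_*|\leq\varepsilon$ and
\begin{align}
m_+(q)\leq\varepsilon\ \text{ for }q<q_c,\qquad m_-(q)\geq1-\varepsilon\ \text{ for }q>q_c.\label{ph}
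\end{align}
Limits of subgradients are subgradients. So at $q_c$ there is one with $m\leq\varepsilon$ and one with $m\geq1-\varepsilon$, and both have $v\leq2\varepsilon$. The left and right derivatives of $\psi(h(q),J(q))$ are the minimum and the maximum of $m\dot h-v\dot J$ over all subgradients. They are therefore at most $\varepsilon\dot h+2\varepsilon c_Q$ and at least $(1-\varepsilon)\dot h-2\varepsilon c_Q$, respectively. Eqs. (\ref{theta}) and (\ref{lim}) now prove i).

The claims about $|\sigma|$ follow from Eq. (\ref{comp}), Eq. (\ref{ph}) and Lemma \ref{l3}-iv).

For the prefactors, put $y_n:=\ln Z_{2n}-2\ln Z_n$ and $I_n:=I(\sigma\cap[1,n];\sigma\cap[n+1,2n])$. Two applications of Jensen's inequality give
\[
\E'[I_n]\leq y_n\leq\E[I_n]+2J,
\]
where $\E'$ refers to $P_{[1,n]}\otimes P_{[n+1,2n]}$ and $\E$ to $P_{[1,2n]}$.

For $q<q_c$, Lemma \ref{l3}-iv) and Eq. (\ref{abel}) bound the expected harmonic sum of occupied slots, counted from the midpoint, by $(\varepsilon+o(1))\ln n$ on each side. Lemma \ref{l2}-iii) gives $y_n\leq c\varepsilon\ln n$ for large $n$. For $q>q_c$, the same bound holds for vacant slots counted from either end of either half. Lemma \ref{l2}-ii) and iv) give $y_n\geq(\kappa-c\varepsilon)\ln n$ for large $n$. Finally, telescoping gives
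\[
\ln Z_n-n\psi=-\sum\nolimits_{j\geq0}2^{-j-1}y_{2^jn}.
\]
Together with Eq. (\ref{comp}), this proves the lower bound in ii) and the upper bound in iii). The lower bound in iii) follows from Theorem \ref{t1} and Lemma \ref{l2}-ii).
\end{proof}

Below $q_c$, a large age means that the source hardly transmitted. Above $q_c$, it means that the source transmitted almost all the time and every attempt failed.

The usual channel approximations lose this transition. Stable autoregressive fading of any order has a smooth spectrum, so $\kappa=0$ and Theorem \ref{t2} applies. Consider also a finite, irreducible, aperiodic Markov channel with a positive error probability in each state. Its AoI tail is generated by the powers of a primitive matrix whose entries are analytic in $q$. The Perron root is simple, so $\theta(q)$ is analytic.

\section{Numerical Results}
Table \ref{tab} evaluates Eq. (\ref{iso}) for isotropic scattering. The entries come from closed forms, and no simulation is involved. As a reference point, a speed of $25$ m/s at $5.9$ GHz with $0.1$ ms slots gives $f\approx0.05$.

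\begin{table}[ht]
\centering
\caption{Channel parameters under three-dimensional isotropic scattering}\label{tab}
\begin{tabular}{cc|ccc|cc}
\toprule
$f$&$\rho$&$\kappa$&$C$&$q_*$&$\ln(1+\rho)$&$\gamma_i$\\
\midrule
0.01&10&1.96&0.124&0.117&2.40&0.909\\
0.01&100&3.68&0.170&0.157&4.62&0.990\\
0.05&100&2.42&0.691&0.499&4.62&0.990\\
0.25&100&1.42&2.652&0.929&4.62&0.990\\
\bottomrule
\end{tabular}
\end{table}

In the limit of light competing traffic, the decay rate grows with $q$ up to $q_*$ and then stays at $C$. The memoryless model with the same success probability predicts growth up to $q=\gamma_i$ and a final value of $\ln(1+\rho)$. In the second row it overstates the attainable decay rate by a factor of about $27$.

The threshold $\kappa=2$ is reached at $\rho=2f(e^{2\pi}-1)\approx1069f$. This is $10.3$ dB for $f=0.01$ and $17.3$ dB for $f=0.05$. Theorem \ref{t3} applies to the second and third rows, and Theorem \ref{t2} to the other two.

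\section{Conclusions}
We analysed the per-source AoI tail of a multi-source preemptive link under correlated Rayleigh fading with an exponential error law. For every Doppler spectral density, the tail lies between two memoryless laws. For bounded, piecewise Lipschitz spectra, the decay rate is continuously differentiable when $\kappa<2$, and has a first-order phase transition under light competing traffic when $\kappa>2$.

The proof gives no practical value of $b_0$. It leaves open whether the transition occurs at $\kappa=2$, under heavy competing traffic, for the planar Clarke--Jakes spectrum, or with a hard outage threshold in place of Eq. (\ref{per}).

\appendix
\subsection{Proof of Lemma \ref{l2}}\label{appA}
Let $A:=\Id+\rho K$. This is the Toeplitz matrix on $\Z$ with symbol $1+\rho S$.

i) Submodularity and the upper bound are the Koteljanskii and Hadamard determinant inequalities \cite{hj}. Translating $U$ leaves $A_U$ unchanged, and reflecting $U$ transposes it.

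For the lower bound, take an orthonormal eigenbasis $e_k$ of $A_U$, with Fourier transforms $\hat e_k$. Then $\sum_k|\hat e_k|^2\equiv|U|$, and Jensen's inequality gives
\[
F(U)=\sum\nolimits_k\ln\int|\hat e_k|^2(1+\rho S)\geq\sum\nolimits_k\int|\hat e_k|^2\ln(1+\rho S)=C|U|.
\]
The relation $R_n=o(n)$ is Szeg\H{o}'s first limit theorem; see \cite{dik}.

ii) For a bounded real function $\phi$ on the circle, let $r_n(\phi)$ be the log-determinant of the $n\times n$ Toeplitz matrix with symbol $e^\phi$, minus $n\int\phi$. Heine's integral formula and H\"older's inequality show that $r_n$ is convex. We use two classical results, both surveyed in \cite{dik}.
\begin{itemize}
\item If $\phi$ is Lipschitz on the circle, then $r_n(\phi)=O(1)$. This is the strong Szeg\H{o} theorem.
\item If $\phi$ is a finite sum of real sawtooth functions with jumps $d_j$ at distinct points, then $r_n(\phi)=(4\pi^2)^{-1}\sum_jd_j^2\ln n+O(1)$. This is the Fisher--Hartwig formula with purely imaginary jump exponents, proved by Basor \cite{basor}.
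\end{itemize}
Write $\ln(1+\rho S)=\phi_1+\phi_2$, where $\phi_1$ is a sum of sawtooth functions and $\phi_2$ is Lipschitz. For $0<t<1$, convexity gives
\begin{align*}
R_n&\leq t\,r_n(\phi_1/t)+(1-t)\,r_n(\phi_2/(1-t))=t^{-1}\kappa\ln n+O(1),\\
tR_n&\geq r_n(t\phi_1)-(1-t)\,r_n(-t\phi_2/(1-t))=t^2\kappa\ln n+O(1).
\end{align*}
Divide by $\ln n$, let $n\to\infty$, and then let $t\to1$.

iii) Put $M:=1+\rho\sup S$ and $\Gamma:=A^{-1}$. As operators on $\ell^2(\Z)$, $\Id\leq A\leq M\Id$ and $M^{-1}\Id\leq\Gamma\leq\Id$. Both symbols have bounded variation, so
\begin{align}
|A(s,t)|+|\Gamma(s,t)|\leq c/|s-t|,\qquad s\neq t.\label{dec}
\end{align}
For matrices $Y\geq X\geq x\Id$ with $x>0$, concavity of the log-determinant gives
\begin{align}
0\leq\ln\det Y-\ln\det X\leq x^{-1}\operatorname{tr}(Y-X).\label{ld}
\end{align}
Take $Y=A_U$ and the Schur complement $X=A_U-A_{UV}A_V^{-1}A_{VU}\geq\Id$. Then $I(U;V)\leq\sum_{s\in U,t\in V}|A(s,t)|^2$, and Eq. (\ref{dec}) proves iii).

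iv) Let $U_0$ be any finite set, $U\subset U_0$, $D:=U_0\setminus U$ and $O:=\Z\setminus U_0$. Jacobi's identity and block inversion give
\[
F(U_0)-F(U)=-\ln\det X,\qquad X:=\big((A_{U_0})^{-1}\big)_D=\Gamma_D-\Gamma_{DO}\Gamma_O^{-1}\Gamma_{OD}\geq M^{-1}\Id.
\]
By Eq. (\ref{ld}),
\begin{align}
0\leq F(U_0)-F(U)+\ln\det\Gamma_D\leq M^2\sum_{s\in D}\sum_{t\notin U_0}|\Gamma(s,t)|^2.\label{dual}
\end{align}
Let $D':=V_0\setminus V$. Apply the upper bound in Eq. (\ref{dual}) to $(U_0,U)$ and $(V_0,V)$, and the lower bound to $(U_0\cup V_0,U\cup V)$. Since $\det\Gamma_{D\cup D'}\leq\det\Gamma_D\det\Gamma_{D'}$, the difference $I(U_0;V_0)-I(U;V)$ is at most the sum of the two error terms in Eq. (\ref{low}). Finally, $I(U_0;V_0)=R_u+R_v-R_{u+v}$. \qed

\subsection{Proof of Lemma \ref{l4}}\label{appB}
Fix $(h,J)$. It suffices to show that $\psi$ has only one subgradient there, since a differentiable convex function is continuously differentiable.

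First, we construct two stationary laws. By Lemma \ref{l3}-iii), $P_\Lambda$ increases stochastically with $\Lambda$. Its limit $\mu_0$ as $\Lambda\uparrow\Z$ is stationary; let $m_0$ be its mean density. If $\mathcal A$ is an increasing event on a finite interval $B$ and $\mathcal B$ depends only on slots outside $B$, then
\begin{align}
\mu_0(\mathcal A\cap\mathcal B)\geq P_B(\mathcal A)\mu_0(\mathcal B).\label{fkg}
\end{align}
This follows from Lemma \ref{l3}-iii) when $\mathcal B$ depends on finitely many slots, and by approximation in general.

Let $(m,-v)$ be a subgradient, and take $(h_n,J_n)$ from Lemma \ref{l3}-ii). View $P_{[1,n]}$, with these parameters, from a uniformly chosen slot of $[1,n]$. Let $\mu$ be a subsequential weak limit. It is stationary, with mean density $m$ and wall density $v$. By Lemma \ref{l3}-iii), it dominates $\mu_0$, and its marginals satisfy
\begin{align}
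\mu|_B\leq e^{4J}(e|B|)^cP_B.\label{mu}
\end{align}
If $m=m_0$, a monotone coupling shows that $\mu=\mu_0$, which determines $v$. It remains to exclude $m>m_0$.

Suppose that $m_0<z<m$. By the ergodic theorem, under each law the configuration almost surely has an asymptotic density $d$, which is the same in both directions. We have $\mu(d>z)>0$ and $\mu_0(d<z)>0$. Let $\mu'$ be $\mu$ conditioned on $d>z$. It is again stationary.

Next, we bound the cost of imitating $\mu'$ on an interval. Eqs. (\ref{mu}) and (\ref{prod}), with $Z_{kn}\geq Z_n^k$, give
\[
\mu'|_{[1,kn]}\leq e^{k(2J+R_n)+O(\ln k)}P_{[1,n]}^{\otimes k}\qquad(k\to\infty).
\]
Relative entropy with respect to a product law is superadditive. Dividing by $k$ and letting $k\to\infty$, we obtain
\[
D_{\rm KL}\big(\mu'|_{[1,n]}\,\big\|\,P_{[1,n]}\big)\leq2J+R_n.
\]
By data processing, every event $\mathcal A$ on $[1,n]$ with $\mu'(\mathcal A)>0$ satisfies
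\begin{align}
\ln P_{[1,n]}(\mathcal A)\geq-\frac{R_n+2J+\ln2}{\mu'(\mathcal A)}.\label{cost}
\end{align}

Finally, we count the positions of such an interval. Fix $\kappa'\in(\kappa,2)$ and an integer $s_0$. For $x<y$, define two events.
\begin{itemize}
\item $\mathcal A_{x,y}$: for all $s_0\leq s\leq y-x$, the densities of $(x,x+s]$ and $(y-s,y]$ exceed $z$.
\item $\mathcal B_{x,y}$: for all $s\geq s_0$, the densities of $(x-s,x]$ and $(y,y+s]$ are below $z$.
\end{itemize}
By stationarity and the ergodic theorem, a large $s_0$ makes $\mu'(\mathcal A_{x,y})$ as close to one as we wish and gives $\mu_0(\mathcal B_{x,y})\geq\mu_0(d<z)/2$, uniformly in $x,y$. The event $\mathcal A_{x,y}$ is increasing. So Eqs. (\ref{fkg}) and (\ref{cost}) and Lemma \ref{l2}-ii) give, for all large $L$,
\[
\mu_0(\mathcal A_{x,y}\cap\mathcal B_{x,y})\geq L^{-\kappa'},\qquad x\in(-2L,-L],\quad y\in(L,2L].
\]

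Restrict $x,y$ to multiples of $s_0$. These events are then disjoint for distinct pairs. Indeed, if $x<x'$, the density of $(x,x']$ exceeds $z$ on $\mathcal A_{x,y}$ and is below $z$ on $\mathcal B_{x',y'}$. The same argument applies if $y\neq y'$. Hence $\lfloor L/s_0\rfloor^2L^{-\kappa'}\leq1$, which fails for large $L$. \qed

\subsection{Proof of Lemma \ref{l5}}\label{appC}
Put $\eta:=(\kappa-2)/2$. We may assume that $\varepsilon<1/10$ and that $\varepsilon$ is small in terms of $S$ and $\rho$. Choose $\delta\in(0,\varepsilon)$ with
\begin{align}
\eta\varepsilon/\delta\geq\eta+2,\qquad(2+\eta)\delta<\eta.\label{del}
\end{align}
Define scales and tolerances by
\[
\ell_{k+1}:=\ell_k\lceil\ell_k^\delta\rceil,\qquad\varepsilon_0:=0,\qquad\varepsilon_{k+1}:=\varepsilon_k+3\ell_k/\ell_{k+1}.
\]
Take the integer $\ell_0$ so large that $\varepsilon_k\leq\varepsilon$ for all $k$. Then $\ell_{k+1}\geq30\ell_k$ and $k=o(\ln\ell_k)$.

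A \emph{$k$-block} is any interval of length $\ell_k$. It is \emph{sparse} if its density is at most $\varepsilon_k$, \emph{dense} if its density is at least $1-\varepsilon_k$, and \emph{mixed} otherwise. For $k\geq1$, its \emph{children} are the $(k-1)$-blocks that tile it. It is \emph{good} if at most three children are mixed and the remaining children, read from left to right, change type at most twice. Otherwise it is \emph{bad}.

We claim that if $J$ is large enough and $|h|<h_0$, then for every $k\geq1$, every $\Lambda$, every $k$-block $B\subset\Lambda$ and every configuration outside $B$,
\begin{align}
P_\Lambda(B\text{ is bad}\mid\sigma\setminus B)\leq\ell_k^{-\eta}.\label{ind}
\end{align}
Because this bound is uniform in the outside configuration, it multiplies over disjoint blocks.

Assume Eq. (\ref{ind}) up to level $k$. Let $B$ be a $(k+1)$-block, and put $L:=\ell_{k+1}$ and $r:=\ell_{k-2}$. Then $\ln(L/r)\leq3\delta\ln L+3$. In Steps 1--3, probabilities are conditional on $\sigma\setminus B$. Asymptotic notation refers to $k\to\infty$ with $\varepsilon,\delta,\ell_0$ fixed. It is uniform in $h$, $J$, $\Lambda$ and the outside configuration.

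\emph{Step 1: Most scales around every cut are nearly empty or nearly full.}
The \emph{cut} $x$ lies between slots $x$ and $x+1$. The slot at distance $s$ from it is $x+s$ on the right and $x+1-s$ on the left. On one side of a cut, lay blocks of lengths $\ell_1,\ldots,\ell_{k-2}$ consecutively outward. Block $j$ covers the distances $(t_{j-1},t_j]$, where $t_j:=\ell_1+\cdots+\ell_j\in[\ell_j,2\ell_j]$.

Call $\sigma$ \emph{regular} if, for every cut and side for which these blocks fit in $B$,
\[
\sum\nolimits_{j:\text{ block }j\text{ is bad}}\ln\ell_j\leq(\varepsilon/\delta)\ln L.
\]
A union bound over cuts, sides and sets of bad blocks, with Eqs. (\ref{ind}) and (\ref{del}), gives
\begin{align}
\Pr\{\sigma\text{ is not regular}\}\leq2(L+1)2^kL^{-\eta\varepsilon/\delta}=o(L^{-\eta}).\label{e1}
\end{align}

Let $\sigma$ be regular, and fix such a cut and side. Let $D\subset[1,r]$ be the set of distances of the occupied slots, or that of the vacant slots. With $d(s)$ as in Eq. (\ref{abel}), we show that for large $k$,
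\begin{align}
d(s)\leq\tfrac12\text{ for all }s\leq r\quad\Longrightarrow\quad\sum_{t\in D}\frac1t\leq5\varepsilon\ln L.\label{harm}
\end{align}
We bound $\sum_sd(s)/s$ block by block. Block $1$ contributes $O(1)$. A bad block $j\geq2$ contributes at most $\ln(t_j/t_{j-1})\leq\delta\ln\ell_j+2$. By regularity, the bad blocks together contribute at most $\varepsilon\ln L+O(k)$.

A good block $j\geq2$ can be divided, by at most two points, into stretches within which all non-mixed children have one type. Take $s\leq r$ in $(t_{j-1},t_j]$ such that $\varepsilon s\geq5\ell_{j-1}$ and $(\varepsilon s,s]$ contains no dividing point. Then $(\varepsilon s,s]$ lies in one stretch. Among the first $s$ slots, the number that disagree with the type of this stretch is at most
\[
\varepsilon s+\varepsilon s+5\ell_{j-1}\leq3\varepsilon s.
\]
The three terms account for the initial segment, the complete non-mixed children, and at most three mixed and two incomplete children. Thus $d(s)\leq3\varepsilon$ or $d(s)\geq1-3\varepsilon$, and the hypothesis excludes the latter. The remaining $s$ in this block lie in at most three intervals whose endpoints have ratio at most $5/\varepsilon$, so they contribute $O(1)$.

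Altogether, $\sum_{s\leq r}d(s)/s\leq4\varepsilon\ln L+O(k)$. Eq. (\ref{abel}) now proves Eq. (\ref{harm}).

\emph{Step 2: Reversing a segment removes an alternation.}
An \emph{alternation} consists of four disjoint intervals $B_1<B_2<B_3<B_4$ in $B$, each of length at least $\ell_{k-1}$, whose densities are alternately at most $1/4$ and at least $3/4$. Suppose that $\sigma$ is regular and has an alternation in which $B_1$ has low density. The other case is its mirror image.

Let $x$ minimize the partial sum of $\mathbf 1\{t\in\sigma\}-1/2$ over the cuts from the start of $B_1$ to the end of $B_2$. The sum moves by $1/2$ per slot. It falls by at least $|B_1|/4$ across $B_1$ and rises by at least $|B_2|/4$ across $B_2$. So $x$ is at distance at least $\ell_{k-1}/2\geq t_{k-2}$ from both ends of this range. By minimality, for every $s\leq r$, the density of $(x-s,x]$ is at most $1/2$ and that of $(x,x+s]$ is at least $1/2$. Choose $y>x$ from $B_3,B_4$ in the same way. At both cuts, Eq. (\ref{harm}) applies to the occupied slots on the left and to the vacant slots on the right.

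Put $G:=(x,y]$, and obtain $\sigma'$ from $\sigma$ by reversing $G$. Then $|\sigma'|=|\sigma|$. Taking $s=1$ above shows that $x,y\notin\sigma$ and $x+1,y+1\in\sigma$, so $W(\sigma')=W(\sigma)-2$. Reflection invariance of $F$ gives
\begin{align}
F(\sigma)-F(\sigma')=I(\sigma'\cap G;\sigma\setminus G)-I(\sigma\cap G;\sigma\setminus G).\label{gain}
\end{align}

We bound the last term by Lemma \ref{l2}-iii). Every pair in the double sum crosses $x$ or $y$, and we group the pairs by their left member. An occupied slot at distance $s$ to the left of $x$ contributes at most $\min\{2/s,L/s^2\}$. An occupied slot of $G$ at distance $s\leq L$ to the left of $y$ contributes at most $2/s$. Using Eq. (\ref{harm}) for $s\leq r$, we obtain for large $k$
\begin{align}
I(\sigma\cap G;\sigma\setminus G)\leq c\big(\varepsilon\ln L+\ln(L/r)+1\big)\leq c\varepsilon\ln L.\label{up}
\end{align}

In $\sigma'$, the vacant slots on both sides of $y$ satisfy the conclusion of Eq. (\ref{harm}). Let $D\subset[1,r]$ be their distances on one side. To apply Eq. (\ref{low}), we also need a far endpoint with few vacant slots near it. Observe that
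\[
\sum_{u\leq r}\frac1u\sum_{t\in D,\,t\leq u}\frac1{u+1-t}\leq(1+\ln r)\sum_{t\in D}\frac1t.
\]
The weights $1/u$ on $[r^{1-\sqrt\varepsilon},r]$ sum to $(\sqrt\varepsilon+o(1))\ln r$. So for some $u$ in this range, the inner sum on the left is at most $6\sqrt\varepsilon\ln L$. Choose such lengths $u$ and $v$ on the left and right of $y$. Apply Lemma \ref{l2}-iv) to $(y-u,y]$ and $(y,y+v]$. With monotonicity of $I$ and Lemma \ref{l2}-ii), this gives for large $k$
\begin{align}
I(\sigma'\cap G;\sigma\setminus G)\geq R_u+R_v-R_{u+v}-c\sqrt\varepsilon\ln L\geq(\kappa-c\sqrt\varepsilon)\ln L.\label{dn}
\end{align}

Eqs. (\ref{gain})--(\ref{dn}) imply $w(\sigma)\leq L^{-\kappa+c\sqrt\varepsilon}w(\sigma')$. For fixed $(x,y)$, the reversal is injective and leaves $\sigma\setminus B$ unchanged. There are at most $L^2$ pairs $(x,y)$ and two mirror cases. Taking $\varepsilon$ so small that $c\sqrt\varepsilon<\eta$, we obtain
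\begin{align}
\Pr\{\sigma\text{ is regular and has an alternation}\}\leq2L^{2-\kappa+c\sqrt\varepsilon}=o(L^{-\eta}).\label{e2}
\end{align}

\emph{Step 3: Closing the induction.}
Suppose that $B$ has no alternation and at most one bad child. Its non-mixed children change type at most twice, and so do its non-mixed grandchildren. Hence at most two children contain both a sparse and a dense grandchild. Any other good child has density within $\varepsilon_{k-1}+3\ell_{k-1}/\ell_k=\varepsilon_k$ of $0$ or $1$, so it is not mixed. At most three children are therefore mixed, and $B$ is good.

By Eqs. (\ref{ind}) and (\ref{del}), the probability of two or more bad children is at most
\begin{align}
(\ell_{k+1}/\ell_k)^2\ell_k^{-2\eta}=o(L^{-\eta}).\label{e3}
\end{align}
Adding Eqs. (\ref{e1}), (\ref{e2}) and (\ref{e3}) proves Eq. (\ref{ind}) at level $k+1$ for all $k\geq k_0$, where $k_0$ does not depend on $h$ or $J$.

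\emph{Step 4: The initial levels.}
Let $B$ be a $k$-block with $1\leq k\leq k_0$, and fix the outside configuration. The least possible number of walls touching $B$ is zero or one, and a configuration that attains it makes $B$ good. By parity, every other configuration has at least two more walls. Also $0\leq F(\sigma)-F(\sigma\setminus B)\leq|B|\ln(1+\rho)$. So the conditional probability that $B$ is bad is at most
\[
\big(2e^{h_0}(1+\rho)\big)^{|B|}e^{-2J}.
\]
Choose $J_0$ so that this is at most $\ell_k^{-\eta}$ for all $k\leq k_0$ and $J\geq J_0$. Eq. (\ref{ind}) then holds at every level.

\emph{Step 5: The gap in the derivative.}
Let $J\geq J_0$ and $|h|<h_0$, and suppose that $\psi(\cdot,J)$ has derivative $m$ at $h$. Take $\Lambda$ to be a $(k+1)$-block. By Lemma \ref{l3}-iv) and a union bound, the densities of all its children converge to $m$ simultaneously in probability as $k\to\infty$. By Eq. (\ref{ind}), with probability tending to one, all but three children are sparse or dense. Hence $m\in[0,\varepsilon]\cup[1-\varepsilon,1]$. The one-sided derivatives of a convex function are limits of its derivatives at nearby points, so the same holds for $m_-$ and $m_+$. \qed

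\end{document}
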